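# ADAPTIVE CENSORING VERSUS RANDOM PROJECTIONS FOR ARBITRARY REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive censoring discards data that the current estimate predicts well. We show that one pass of randomized censoring attains the Gaussian-width guarantee of random projections, for arbitrary data and with no incoherence assumption. Suppose that the estimator knows the compact set of candidate fits and an upper bound $L$ on the optimal squared error. With probability 0.9, $\mathcal{O}(m)$ retained data then yield a member of that set with excess error $\mathcal{O}(w\sqrt{L/m}+w^2/m)$, where $w$ is the Gaussian width of the set. For $K$ candidate predictors, with $L$ given but regressors not known in advance, $\mathcal{O}(\epsilon^{-1}\log K)$ retained data yield fitted values with excess error $\epsilon L$. Response-blind sampling can require $\Omega(K)$ data. Both the term $w\sqrt{L/m}$ and the count $\epsilon^{-1}\log K$ are optimal in the worst case. The general estimator need not be computationally efficient, but efficient recursions are given for $\ell_1$-constrained and ridge regression.

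## 1. INTRODUCTION

Large regressions are commonly reduced by projecting or by sampling. Gaussian random projections (RPs) work for every model class, with an error governed by its Gaussian width [14, 19]. However, every datum must contribute to the sketch. Sampling keeps only a few raw data, which suits sensor networks where each transmission is costly [18]. Its guarantees rest on leverage scores and their relatives [9, 11, 13, 16], and these can be useless outside linear subspaces. For instance, sampling that ignores the responses needs a constant fraction of the data even for 1-sparse regression [17].

*Adaptive censoring* (AC) was proposed by Berberidis, Kekatos, Wang, and Giannakis [4]; see also [3]. It retains a datum when the innovation, that is, the current prediction error, is large. They analyzed AC for linear models with independent regressors and Gaussian noise, and observed in simulations that it compares favorably with RPs. Unlike leverage scores, innovations are available for every model. This raises the question of whether censoring can replace RPs in general.

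The present work answers this question in terms of the number of retained data, given an upper bound on the optimal cost. With known regressors, one pass attains the Gaussian-width bound for every compact model class, with no logarithmic loss (Proposition 2). Furthermore, if a Gaussian sketch with at most $\epsilon N$ rows and *any* decoder achieves relative error $\epsilon$ on a class, censoring produces fitted values of that accuracy with nearly as few data (Proposition 4). Both results build on a new aggregation algorithm, which needs no advance knowledge of the regressors (Proposition 1). Its trade-off between error and retained data is optimal in the worst case (Proposition 5). To our knowledge, such guarantees were not available for one-pass selection. Other response-aware selectors inspect the entire dataset [5], while label-efficient predictors decide before seeing the response [7].

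Several ingredients are borrowed. Sampling by squared magnitude to estimate inner products appears in [10, 12, 21]. In particular, [10] uses it to optimize over a simplex with repeated access to the data. Our weight update is related to the second-order updates of [8], and our trimming to the freezing of low-weight actions in [15]. The decoder combines Catoni's estimator [6] with chaining, an approach to uniform mean estimation due to Bartl and Mendelson [2].

*Notation.* Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $[z]_a^b:=\min\{b,\max\{a,z\}\}$. The Gaussian width of $\mathcal{T}\subset\mathbb{R}^N$ is $w(\mathcal{T}):=\mathbb{E}\sup_{\mathbf{u}\in\mathcal{T}}\boldsymbol{\zeta}^T\mathbf{u}$, with $\boldsymbol{\zeta}\sim\mathcal{N}(\mathbf{0},\mathbf{I})$. The letter $C$ denotes absolute constants, which may change between occurrences and are not optimized.

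## 2. PROBLEM FORMULATION

Data $\{y_n,\mathbf{x}_n\}_{n=1}^N$ arrive once, in arbitrary order. They follow no statistical model and need not be bounded. Each predictor in a model class produces a vector of fitted values. Let $\mathcal{F}\subset\mathbb{R}^N$ be the set of these vectors, assumed compact. An example is $\mathcal{F}=\{\mathbf{X}\boldsymbol{\theta}:\boldsymbol{\theta}\in\Theta\}$. The least-squares (LS) problem is

$$L^\star:=\min_{\mathbf{f}\in\mathcal{F}}\|\mathbf{y}-\mathbf{f}\|^2. \tag{1}$$

An RP-based solver draws an $m\times N$ standard Gaussian matrix $\mathbf{S}$ and minimizes $\|\mathbf{S}(\mathbf{y}-\mathbf{f})\|$ over $\mathcal{F}$. By the matrix deviation inequality [14], its solution satisfies, with probability 0.9,

$$\|\mathbf{y}-\hat{\mathbf{f}}\|^2\le L^\star+C\Big(w(\mathcal{F})\sqrt{L^\star/m}+w(\mathcal{F})^2/m\Big). \tag{2}$$

A *censoring scheme* is more restricted. Before slot $n$, the estimator specifies a set $\mathcal{C}_n$, using only the retained data, their time stamps, and its own random numbers. If $(y_n,\mathbf{x}_n)\in\mathcal{C}_n$, the datum is discarded and no record of its value is kept. Otherwise, it is retained. Let $\xi_n\in\{0,1\}$ indicate retention, and let $d:=\sum_n\xi_n$. The rule of [4] is

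$$\xi_n=1\iff|y_n-\mathbf{x}_n^T\boldsymbol{\theta}_{n-1}|\ge\beta. \tag{3}$$

Each datum may thus reside at a different sensor, and no party ever holds $\mathbf{y}$.

The design is called *known* if the estimator has the regressors, and hence $\mathcal{F}$, in advance. Otherwise, censored regressors are lost too. The threshold in [4] is tuned using the noise variance. Here, a bound $L\ge L^\star$ plays that role.

## 3. ADAPTIVELY CENSORED AGGREGATION

Consider first $K$ predictors. The $k$-th outputs $f_{k,n}$ at slot $n$, and $\mathbf{f}_k$ collects its outputs. A weighted average of the predictors is unsuitable for censoring, because one of tiny weight can move it arbitrarily far. We therefore limit the influence of one unit of weight in each tail.

Fix $\beta>0$, $\lambda\in(0,1]$, and $M\ge1/\lambda$. Initialize the weights as $W_k=M/K$. At slot $n$, let

$$Z:=\sum_kW_k,\qquad \nu:=\min\{1,Z/2\},\qquad \Phi(t):=\sum_{k:f_{k,n}\le t}W_k.$$

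Form a band $[a_n,b_n]$ and a prediction $g_n$ by

$$a_n:=\min\{t:\Phi(t)\ge\nu\},\quad b_n:=\min\{t:\Phi(t)\ge Z-\nu\},\quad g_n:=\frac1Z\sum_kW_k[f_{k,n}]_{a_n}^{b_n}. \tag{4}$$

Let $e_n:=y_n-g_n$, $\omega_n:=\lambda(b_n-a_n)/4$, and $s_n:=\max\{|e_n|,\omega_n\}$. With $U_n$ independent and uniform on $(0,1)$, the censoring rule is

$$\xi_n=1\iff s_n>\beta\sqrt{U_n}. \tag{5}$$

The retention probability is $\pi_n:=\min\{1,s_n^2/\beta^2\}$. Only retained data change the weights, through $W_k\leftarrow\varphi_{k,n}W_k$, where

$$\varphi_{k,n}:=1+\frac{2t_n\hat z_{k,n}-\hat z_{k,n}^2}{6},\quad t_n:=\frac{e_n}{s_n},\quad z_{k,n}:=\frac{\lambda(f_{k,n}-g_n)}{4s_n},\quad\hat z_{k,n}:=[z_{k,n}]_{-1}^{1}. \tag{6}$$

The fitted value is $\hat y_n:=g_n$ if $s_n\le\beta$. Otherwise, the datum is surely retained, and $\hat y_n:=y_n$. Thus $\hat y_n$ is computable from $\mathbf{x}_n$ and the retained data, although $\hat{\mathbf{y}}$ need not lie in $\mathcal{F}$. We call this algorithm AC-AGG. All proofs are in Section 5.

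**Proposition 1.** *Let $\delta\in(0,1)$ and $\ell:=\log(eK/\delta)$. For a probability vector $\mathbf{q}$, define*

$$\bar{\mathbf{f}}:=\sum_kq_k\mathbf{f}_k,\quad\Lambda:=\|\mathbf{y}-\bar{\mathbf{f}}\|^2+\lambda\sum_kq_k\|\mathbf{f}_k-\bar{\mathbf{f}}\|^2,\quad J:=\frac{\Lambda}{\beta^2}+\frac{\ell}{\lambda}.$$

*For arbitrary data, which may even depend on earlier censoring decisions, AC-AGG satisfies the following with probability at least $1-\delta$, simultaneously for all $\mathbf{q}$:*

$$d\le C(M+J),\qquad\|\mathbf{y}-\hat{\mathbf{y}}\|^2\le\Lambda+\frac{C\beta^2}{\lambda}\Big(\ell+\log\big(1+\tfrac JM\big)\Big).$$

For $\mathcal{F}=\{\mathbf{f}_1,\ldots,\mathbf{f}_K\}$, choose $\lambda=1$, $M=m\ge1$, and $\beta^2\ge L/m$. Concentrating $\mathbf{q}$ on the best predictor gives

$$d\le C(m+\ell),\qquad\|\mathbf{y}-\hat{\mathbf{y}}\|^2\le L^\star+C\beta^2\ell. \tag{7}$$

Hence, for $\epsilon\le1$, excess error $\epsilon L$ costs $\mathcal{O}(\ell/\epsilon)$ retained data. This count depends neither on $N$ nor on the magnitude of the data.

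If all responses and predictors lie in $[-1,1]$, then $s_n\le2$. Taking $\beta^2=4+L/m$ makes every $\hat y_n$ a true one-step prediction, and the regret is $\mathcal{O}((1+L/m)\ell)$.

**Solving the LS problem.** With a known design, the same pass yields a solution of (1) that belongs to $\mathcal{F}$. AC-AGG is run on a coarse net, only to keep the innovations small. The retained innovations then serve as a sketch of $\mathbf{y}$.

Let $H(\rho)$ be the logarithm of the size of a smallest $\rho$-net of $\mathcal{F}$. Define

$$\mathcal{T}_r:=\{\mathbf{u}=\alpha(\mathbf{f}-\mathbf{f}'):\ \alpha\in[0,1],\ \mathbf{f},\mathbf{f}'\in\mathcal{F},\ \|\mathbf{u}\|\le r\}.$$

**Proposition 2.** *Let $\mathcal{F}$ be compact and known, let $\mathbf{y}$ be independent of $\{U_n\}$, and let $m\ge1$ and $L>0$. Run AC-AGG on a smallest $\sqrt L$-net of $\mathcal{F}$, with $\beta^2=L/m$ and $\lambda=M=1$. If $L\ge L^\star$, then with probability at least 0.95,*

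$$d\le C\big(m+H(\sqrt L)\big).$$

*For each of (a) and (b), the retained data determine an estimate $\hat{\mathbf{f}}\in\mathcal{F}$ that satisfies the claim with probability at least 0.95.*

*(a) $\|\mathbf{y}-\hat{\mathbf{f}}\|^2\le L^\star+C\beta\,w(\mathcal{F})$.*

*(b) Let $r>0$ satisfy $r^2\ge C_0\beta\,w(\mathcal{T}_r)$, where $C_0$ is a large absolute constant. Then $\|\mathbf{y}-\hat{\mathbf{f}}\|\le\sqrt{L^\star}+r$. If $\mathcal{F}$ is convex, then $\|\mathbf{y}-\hat{\mathbf{f}}\|^2\le L^\star+r^2$.*

*Moreover, suppose $\mathbf{y}=\mathbf{f}_0+\mathbf{v}$, with $\mathbf{f}_0\in\mathcal{F}$, $\mathbf{v}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I})$, and $\sigma\le\beta$. Then the estimate in (b) obeys $\|\hat{\mathbf{f}}-\mathbf{f}_0\|\le r$ with probability at least 0.9.*

Sudakov's inequality states that $H(\rho)\le Cw(\mathcal{F})^2/\rho^2$ [20]. Apply part (a) with $\max\{L,w(\mathcal{F})^2/m\}$ in place of $L$. With probability at least 0.9,

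$$d\le Cm,\qquad\|\mathbf{y}-\hat{\mathbf{f}}\|^2\le L^\star+C\Big(w(\mathcal{F})\sqrt{L/m}+w(\mathcal{F})^2/m\Big). \tag{8}$$

When $L$ is within a constant factor of $L^\star$, this is the RP guarantee (2), obtained from $\mathcal{O}(m)$ raw data.

Part (b) is sharper for parametric classes. Consider $k$-sparse regression with any $N\times p$ matrix $\mathbf{X}$ and the constraint $\|\mathbf{X}\boldsymbol{\theta}\|\le R$. Here $\mathcal{F}$ is a union of $\binom pk$ balls of dimension at most $k$, so $w(\mathcal{T}_r)\le Cr\sqrt{k\log(ep/k)}$. For $\epsilon\le1$, a $k$-sparse solution with residual norm at most $\sqrt{L^\star}+\epsilon\sqrt L$ is therefore obtained from

$$\mathcal{O}\big(\epsilon^{-2}k\log(ep/k)+k\log(1+R/\sqrt L)\big)$$

data. The first term equals the optimal size of an oblivious sketch of $(\mathbf{y},\mathbf{X})$ [17].

The estimate $\hat{\mathbf{f}}$ can be expensive to compute. The next two algorithms are efficient and do not need a known design. Their guarantees concern fitted values.

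**First-order algorithm.** Let $\mathcal{F}=\{\mathbf{X}\boldsymbol{\theta}:\|\boldsymbol{\theta}\|_1\le R\}$, where the columns of $\mathbf{X}$ have norm at most one. Run AC-AGG on the $K=2p$ predictors $\pm Rx_{n,j}$. Weighted quantiles can be selected in linear time, so each slot costs $\mathcal{O}(p)$ time and memory.

For $m\ge\ell$ and $L\ge\max\{L^\star,R^2\ell/m\}$, set $\beta^2=L/m$, $\lambda=\min\{1,\beta\sqrt\ell/R\}$, and $M=4m$. The optimal fit is a convex combination with $\Lambda\le L^\star+\lambda R^2$, whence $J\le4m$. Proposition 1 gives

$$d\le Cm,\qquad\|\mathbf{y}-\hat{\mathbf{y}}\|^2\le L^\star+C\big(R\sqrt{L\ell/m}+L\ell/m\big).$$

**Second-order algorithm.** For ridge regression, two changes give a worst-case guarantee to the censored recursive LS algorithm of [4]. The threshold in (3) becomes $\beta\sqrt{U_n}$, and each retained datum receives weight $1/\pi_n$. Here $e_n=y_n-\mathbf{x}_n^T\boldsymbol{\theta}_{n-1}$ and $\pi_n=\min\{1,e_n^2/\beta^2\}$. Start from $\boldsymbol{\theta}_0=\mathbf{0}$ and $\mathbf{P}_0=\mathbf{I}/\gamma$. On retained data only, update

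$$\mathbf{k}_n=\frac{\mathbf{P}_{n-1}\mathbf{x}_n}{\pi_n+\mathbf{x}_n^T\mathbf{P}_{n-1}\mathbf{x}_n},\quad\mathbf{P}_n=\mathbf{P}_{n-1}-\mathbf{k}_n\mathbf{x}_n^T\mathbf{P}_{n-1},\quad\boldsymbol{\theta}_n=\boldsymbol{\theta}_{n-1}+\mathbf{k}_ne_n. \tag{9}$$

**Proposition 3.** *For every fixed $(\mathbf{y},\mathbf{X})$ and all $\beta,\gamma>0$, the iterations (9) satisfy*

$$\beta^2\,\mathbb{E}[d]=\mathbb{E}\sum_n\min\{e_n^2,\beta^2\}\le\min_{\boldsymbol{\theta}}\big\{\|\mathbf{y}-\mathbf{X}\boldsymbol{\theta}\|^2+\gamma\|\boldsymbol{\theta}\|^2\big\}+\beta^2\log\det\big(\mathbf{I}+\mathbf{X}^T\mathbf{X}/\gamma\big).$$

Data with $|e_n|>\beta$ are surely retained, so the middle expression also bounds the expected error of the fitted values. The test costs $\mathcal{O}(p)$ per datum and uses no leverage scores.

## 4. PERFORMANCE LIMITS

Inspecting the responses is essential. Let $\mathcal{F}$ consist of the $K$ canonical vectors of $\mathbb{R}^K$, and let $\mathbf{y}$ be one of them at random. A response-blind sample of $K/3$ entries misses the nonzero entry with probability $2/3$ [17]. In contrast, (7) achieves any fixed error with $\mathcal{O}(\log K)$ data.

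On a particular class, a better decoder might improve on (2). The next result shows that censoring keeps pace with every decoder, up to a logarithmic factor and an additive $1/\epsilon$.

**Proposition 4.** *Let $\mathcal{F}$ be compact and known, $\epsilon\in(0,1]$, and $1\le m\le\epsilon N$. Let $\mathbf{S}$ be an $m\times N$ standard Gaussian matrix. Suppose that, for every $\mathbf{y}$, some fixed decoder maps $(\mathbf{S},\mathbf{Sy})$ to a vector with squared error at most $(1+\epsilon)L^\star$, with probability at least 0.9.*

*Then, for every $L>0$, AC-AGG on a suitable net satisfies the following with probability at least 0.9, whenever $L^\star\le L$:*

$$\|\mathbf{y}-\hat{\mathbf{y}}\|^2\le L^\star+\epsilon L,\qquad d\le C\Big(m+\frac1\epsilon\Big)\log\Big(2+\frac{\operatorname{diam}\mathcal{F}}{\epsilon\sqrt L}\Big).$$

Finally, no censoring scheme improves on our leading terms in the worst case.

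**Proposition 5.** *Let $D$ divide $N$, and let $m\ge D$. There is a known class $\mathcal{F}\subset[-1,1]^N$ of size $2^D$ such that $w(\mathcal{F})\le D\sqrt{N/m}$, and $L^\star\le2N$ for all $\mathbf{y}\in\{\pm1\}^N$. For any censoring scheme with $\mathbb{E}[d]\le m$ on all these $\mathbf{y}$, and any output $\hat{\mathbf{y}}$, some $\mathbf{y}\in\{\pm1\}^N$ has*

$$\mathbb{E}\|\mathbf{y}-\hat{\mathbf{y}}\|^2\ge L^\star+\frac{ND}{32m}-4m.$$

*The term $-4m$ can be dropped if each $\hat y_n$ is issued before slot $n$ is observed.*

For $L=2N$ and $N\ge256m^2/D$, this matches both the order $L\log K/m$ in (7) and the term $w(\mathcal{F})\sqrt{L/m}$ in (8).

It also settles one-step prediction with $K\ge2$ predictors, values in $[-1,1]$, and $L^\star\le L$. Regret $\lfloor\log_2K\rfloor$ is unavoidable even without censoring: use that many fair signs and one predictor per sign pattern. Integrating (7) over $\delta$ gives upper bounds in expectation. Thus, with an expected budget $m\ge C\log K$ and unrestricted horizon, the minimax expected regret is

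$$\Theta\big((1+L/m)\log K\big).$$

## 5. PROOFS

**Proof of Proposition 1.** Slots with $s_n=0$ contribute neither error nor retained data, so we omit them from the sums. Define

$$\rho_n:=\min\{1,\beta^2/s_n^2\},\qquad E:=\sum_n\rho_ne_n^2.$$

Then $\pi_n/s_n^2=\rho_n/\beta^2$ and $\|\mathbf{y}-\hat{\mathbf{y}}\|^2\le E$. Also $\varphi_{k,n}\in[1/2,7/6]$, so the weights stay positive. Write $\mathbb{E}_n$ for expectation over $U_n$, given the past and the $n$-th datum.

*Step 1: total weight.* Fix a retained slot and drop its index. Let

$$h(z):=2tz-z^2,\qquad\bar z_k:=\lambda([f_k]_a^b-g)/(4s).$$

Since $g\in[a,b]$, we have $|\bar z_k|\le\omega/s\le1$. By (4), $\sum_kW_k\bar z_k=0$.

Put $u_k:=\hat z_k-\bar z_k$. It vanishes when $f_k\in[a,b]$. Both $u_k$ and $\bar z_k$ are nonnegative when $f_k>b$, and both are nonpositive when $f_k<a$. Therefore,

$$h(\hat z_k)-h(\bar z_k)=2tu_k-2\bar z_ku_k-u_k^2\le2tu_k-u_k^2\le t^2.$$

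This difference can be positive only in the tail on the side of $t$, whose weight is at most one. Hence

$$\sum_kW_kh(\hat z_k)\le t^2-\sum_kW_k\bar z_k^2.$$

If $a<b$, then $\nu=1$, and each of the sets $\{f_k\le a\}$ and $\{f_k\ge b\}$ has weight at least one. Consequently,

$$\sum_kW_k\bar z_k^2\ge\frac{\lambda^2}{16s^2}\big((g-a)^2+(b-g)^2\big)\ge\frac{\omega^2}{2s^2}.$$

The same bound is trivial if $a=b$. Because $t^2+\omega^2/s^2\ge1$, the total weight increases by at most $(3t^2-1)/12$.

Let $S:=\sum_n\xi_nt_n^2$, so that $S\le d$. The final total weight satisfies $0<Z_N\le M+(3S-d)/12$. It follows that

$$d\le12M+3S,\qquad Z_N\le M+d/6. \tag{10}$$

*Step 2: number of retained data.* Since $t_n^2\le1$,

$$\mathbb{E}_ne^{\xi_nt_n^2}\le1+2\pi_nt_n^2\le\exp(2\rho_ne_n^2/\beta^2).$$

Thus $\mathbb{E}\exp(S-2E/\beta^2)\le1$. By Markov's inequality and (10), with probability at least $1-\delta/2$,

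$$d\le12M+6E/\beta^2+3\ell. \tag{11}$$

*Step 3: individual weights.* Let $A_k:=\sum_n\pi_n(1-1/\varphi_{k,n})$. We have

$$\mathbb{E}_n\varphi_{k,n}^{-\xi_n}=1-\pi_n(1-1/\varphi_{k,n})\le\exp\big(-\pi_n(1-1/\varphi_{k,n})\big).$$

Hence $e^{A_k}\prod_n\varphi_{k,n}^{-\xi_n}$ has mean at most one. With probability at least $1-\delta/2$, it is at most $2K/\delta$ for every $k$. Moreover, $\prod_n\varphi_{k,n}^{\xi_n}\le KZ_N/M$. On this event, (10) gives

$$A_k\le2\ell+\log\big(1+\tfrac d{6M}\big)\quad\text{for all }k. \tag{12}$$

To bound $A_k$ from below, write $\varphi=1+u$ with $u=h(\hat z)/6$. Then $u\ge-1/2$ and $u^2\le\hat z^2/4$, so

$$1-\frac1\varphi\ge u-2u^2\ge\frac{2t\hat z-4\hat z^2}{6}\ge\frac{2tz-4z^2}{6}.$$

The last step holds because this concave quadratic peaks inside $[-1,1]$. Substituting (6) yields

$$A_k\ge\frac{\lambda}{24\beta^2}\sum_n\rho_n\big(2e_n(f_{k,n}-g_n)-\lambda(f_{k,n}-g_n)^2\big).$$

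Since $\lambda\le1$, the $\mathbf{q}$-average of the expression in parentheses is at least

$$e_n^2-(y_n-\bar f_n)^2-\lambda\sum_kq_k(f_{k,n}-\bar f_n)^2.$$

Using $\rho_n\le1$ and (12), we obtain, for every $\mathbf{q}$,

$$E\le\Lambda+\frac{24\beta^2}{\lambda}\Big(2\ell+\log\big(1+\tfrac d{6M}\big)\Big). \tag{13}$$

*Step 4: conclusion.* Insert (13) into (11), and use $1/\lambda\le M$ and $\log(1+x)\le\sqrt x$. This gives

$$d\le12M+291J+144\sqrt{Md/6}\le1740M+291J+d/2.$$

Thus $d\le C(M+J)$. Substituting this into (13) and using $\ell\ge1$ completes the proof. ∎

**Proof of Proposition 2.** If $L\ge L^\star$, some net point is within $2\sqrt L$ of $\mathbf{y}$. For that point and $\delta=0.05$, we have $J\le4m+H(\sqrt L)+4$. Proposition 1 gives the bound on $d$.

For the accuracy, condition on $\mathbf{y}$. We first show that, for any bounded set $\mathcal{T}\ni\mathbf{0}$, the estimator can form a vector $\tilde{\mathbf{y}}$ such that, with probability at least 0.95,

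$$\sup_{\mathbf{u}\in\mathcal{T}}|(\tilde{\mathbf{y}}-\mathbf{y})^T\mathbf{u}|\le C\beta\,w(\mathcal{T}). \tag{14}$$

*One direction.* Catoni's function $\psi(x):=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\pm\psi(x)}\le1\pm x+x^2/2$. For $\mathbf{u}\ne\mathbf{0}$ and $\alpha>0$, define

$$Y(\mathbf{u}):=\sum_ng_nu_n+\sum_{n:\pi_n=1}e_nu_n+\frac1\alpha\sum_{n:\xi_n=1,\ \pi_n<1}\psi\Big(\frac{\alpha e_nu_n}{\pi_n}\Big).$$

The estimator can compute this. It knows every $g_n$, and the last two sums involve only retained data.

Slots with $\pi_n\in\{0,1\}$ contribute nothing to $Y(\mathbf{u})-\mathbf{y}^T\mathbf{u}$. In any other slot, $\xi_ne_n/\pi_n$ has conditional mean $e_n$ and conditional second moment $e_n^2/\pi_n\le\beta^2$. Therefore,

$$\mathbb{E}_n\exp\big(\pm\psi(\alpha\xi_ne_nu_n/\pi_n)\big)\le\exp\big(\pm\alpha e_nu_n+\alpha^2\beta^2u_n^2/2\big).$$

Iterating over $n$ gives

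$$\mathbb{E}\exp\big(\pm\alpha(Y(\mathbf{u})-\mathbf{y}^T\mathbf{u})\big)\le\exp(\alpha^2\beta^2\|\mathbf{u}\|^2/2).$$

For $\tau>0$, choose $\alpha=\sqrt{2\tau}/(\beta\|\mathbf{u}\|)$. Then

$$\Pr\big(|Y(\mathbf{u})-\mathbf{y}^T\mathbf{u}|>\beta\|\mathbf{u}\|\sqrt{2\tau}\big)\le2e^{-\tau}. \tag{15}$$

*All directions.* We use Talagrand's convex hull theorem [20, Sec. 2.11]. For every bounded $\mathcal{T}\ni\mathbf{0}$, it provides vectors $\mathbf{u}_1,\mathbf{u}_2,\ldots$ with

$$\|\mathbf{u}_j\|\sqrt{\log(j+1)}\le Cw(\mathcal{T}),$$

such that $\mathcal{T}$ lies in the closed convex hull of $\{\mathbf{0},\mathbf{u}_1,\mathbf{u}_2,\ldots\}$.

Apply (15) to each nonzero $\mathbf{u}_j$, with $\tau_j=\log(40j(j+1))$. The failure probabilities sum to at most 0.05. Outside this failure event, $\mathbf{y}$ satisfies all the constraints

$$|Y(\mathbf{u}_j)-\mathbf{y}^T\mathbf{u}_j|\le C\beta\,w(\mathcal{T}).$$

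Let $\tilde{\mathbf{y}}$ be the minimum-norm vector satisfying these constraints, or zero if there is none. The triangle inequality and convexity give (14).

*Decoding.* Let $\hat{\mathbf{f}}$ be a point of $\mathcal{F}$ nearest to $\tilde{\mathbf{y}}$. Let $\mathbf{f}^\star$ solve (1), and put $\boldsymbol{\Delta}:=\hat{\mathbf{f}}-\mathbf{f}^\star$. Since $\|\tilde{\mathbf{y}}-\hat{\mathbf{f}}\|\le\|\tilde{\mathbf{y}}-\mathbf{f}^\star\|$,

$$\|\mathbf{y}-\hat{\mathbf{f}}\|^2-L^\star\le2(\tilde{\mathbf{y}}-\mathbf{y})^T\boldsymbol{\Delta}. \tag{16}$$

Taking $\mathcal{T}=\mathcal{F}-\mathcal{F}$, whose width is $2w(\mathcal{F})$, proves (a).

For (b), take $\mathcal{T}=\mathcal{T}_r$, with $C_0$ large enough that (14) is at most $r^2/4$. By rescaling, the right side of (16) is at most $\frac r2\max\{r,\|\boldsymbol{\Delta}\|\}$. If $\|\boldsymbol{\Delta}\|\le r$, both claims follow. Otherwise, divide (16) by $\|\mathbf{y}-\hat{\mathbf{f}}\|+\sqrt{L^\star}\ge\|\boldsymbol{\Delta}\|$ to get the first claim. For convex $\mathcal{F}$, the left side of (16) is at least $\|\boldsymbol{\Delta}\|^2$, which forces $\|\boldsymbol{\Delta}\|\le r$.

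Under Gaussian noise, Markov's inequality gives, with probability at least 0.95 and for $C_0\ge160$,

$$\sup_{\mathbf{u}\in\mathcal{T}_r}\mathbf{v}^T\mathbf{u}\le20\sigma w(\mathcal{T}_r)\le r^2/8.$$

Together with (14), this yields

$$\|\hat{\mathbf{f}}-\mathbf{f}_0\|^2\le2(\tilde{\mathbf{y}}-\mathbf{f}_0)^T(\hat{\mathbf{f}}-\mathbf{f}_0)\le\tfrac34r\max\{r,\|\hat{\mathbf{f}}-\mathbf{f}_0\|\}.$$

Hence $\|\hat{\mathbf{f}}-\mathbf{f}_0\|\le r$. ∎

**Proof of Proposition 3.** We adapt the log-determinant argument for online ridge regression [1]. The iterate $\boldsymbol{\theta}_n$ minimizes

$$\gamma\|\boldsymbol{\theta}\|^2+\sum_{i\le n:\,\xi_i=1}(y_i-\mathbf{x}_i^T\boldsymbol{\theta})^2/\pi_i.$$

Call the minimum $V_n$. For a retained datum, put $\kappa:=\mathbf{x}_n^T\mathbf{P}_{n-1}\mathbf{x}_n/\pi_n$, and note that $e_n^2/\pi_n\ge\beta^2$. Completing the square gives

$$V_n-V_{n-1}=\frac{e_n^2/\pi_n}{1+\kappa}\ge\beta^2\big(1-\log(1+\kappa)\big).$$

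Since $1+\kappa=\det\mathbf{P}_{n-1}/\det\mathbf{P}_n$, summation yields

$$\beta^2d\le V_N+\beta^2\log\det(\mathbf{P}_N^{-1}/\gamma).$$

The weight of each datum has expectation at most one. Thus $\mathbb{E}[V_N]$ is at most the full-data ridge optimum, and $\mathbb{E}[\mathbf{P}_N^{-1}]\preceq\gamma\mathbf{I}+\mathbf{X}^T\mathbf{X}$. Concavity of $\log\det$ gives the stated inequality. The equality follows from $\beta^2\pi_n=\min\{e_n^2,\beta^2\}$. ∎

**Proof of Proposition 4.** We use Fano's inequality to show that a successful sketch forces $\mathcal{F}$ to have small local packings. Fix $\mathbf{f}_0\in\mathcal{F}$ and $R>0$. Let $\mathcal{P}$ be an $R/2$-separated subset of $\mathcal{F}$ within distance $R$ of $\mathbf{f}_0$. Draw $\mathbf{f}$ uniformly from $\mathcal{P}$, and set

$$\mathbf{y}=\mathbf{f}+\mathbf{v},\qquad\mathbf{v}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}),\qquad\sigma^2=R^2/(1600\epsilon N).$$

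Let $\boldsymbol{\Pi}$ project onto the row space of $\mathbf{S}$. The decoder output $\check{\mathbf{y}}$ depends on $\mathbf{y}$ only through $\boldsymbol{\Pi}\mathbf{y}$. Put $\boldsymbol{\Delta}:=(\mathbf{I}-\boldsymbol{\Pi})(\mathbf{f}-\check{\mathbf{y}})$. Given $\mathbf{S}$, this vector is independent of $(\mathbf{I}-\boldsymbol{\Pi})\mathbf{v}$. Hence $\boldsymbol{\Delta}^T\mathbf{v}=\sigma\|\boldsymbol{\Delta}\|\zeta$, with $\zeta$ standard normal. When the decoder succeeds,

$$\|\boldsymbol{\Delta}\|^2+2\sigma\|\boldsymbol{\Delta}\|\zeta+\|\mathbf{v}\|^2-\|\boldsymbol{\Pi}\mathbf{v}\|^2\le\|\mathbf{y}-\check{\mathbf{y}}\|^2\le(1+\epsilon)\|\mathbf{v}\|^2.$$

Let $\check{\mathbf{f}}:=\boldsymbol{\Pi}\mathbf{y}+(\mathbf{I}-\boldsymbol{\Pi})\check{\mathbf{y}}$. Using $2\sigma\|\boldsymbol{\Delta}\||\zeta|\le\|\boldsymbol{\Delta}\|^2/2+2\sigma^2\zeta^2$, we get

$$\|\check{\mathbf{f}}-\mathbf{f}\|^2=\|\boldsymbol{\Delta}\|^2+\|\boldsymbol{\Pi}\mathbf{v}\|^2\le2\epsilon\|\mathbf{v}\|^2+3\|\boldsymbol{\Pi}\mathbf{v}\|^2+4\sigma^2\zeta^2.$$

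The right side has mean at most $9\epsilon N\sigma^2$, so it is below $R^2/16$ with probability at least 0.9. Thus $\mathbf{f}$ is identified with probability at least 0.8. Fano's inequality gives

$$0.8\log|\mathcal{P}|-\log2\le I(\mathbf{f};\boldsymbol{\Pi}\mathbf{y}\mid\mathbf{S})\le\frac{\mathbb{E}\|\boldsymbol{\Pi}(\mathbf{f}-\mathbf{f}_0)\|^2}{2\sigma^2}\le\frac{mR^2}{2N\sigma^2}=800\epsilon m.$$

A maximal separated set is a net. Halving the radius repeatedly therefore gives

$$H(\rho)\le C(\epsilon m+1)\log(2+\operatorname{diam}\mathcal{F}/\rho).$$

For $\rho=\epsilon\sqrt L/6$, the best net point has cost at most $L^\star+\epsilon L/2\le2L$. Apply (7) to this net, with $\delta=0.1$ and excess error $\epsilon L/2$. It retains at most $C(H(\rho)+1)/\epsilon$ data, as claimed. ∎

**Proof of Proposition 5.** Split the slots into $D$ equal groups, and let $j(n)$ be the group of slot $n$. Put $\eta^2:=D/(16m)$, so that $\eta\le1/4$. Let $\mathcal{F}$ consist of the vectors with entries $\eta\chi_{j(n)}$, for $\boldsymbol{\chi}\in\{\pm1\}^D$. Then

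$$w(\mathcal{F})\le\eta\sqrt{ND}\le D\sqrt{N/m},\qquad L^\star\le N(1+\eta)^2\le2N.$$

Draw $\boldsymbol{\chi}$ uniformly, and then draw independent $y_n\in\{\pm1\}$ with means $\eta\chi_{j(n)}$. It follows that $\mathbb{E}[L^\star]\le N(1-\eta^2)$.

Call a slot *open* if at least one of its two possible responses would be retained. This is decided before the slot is observed. An open slot is retained with probability at least $1/4$, so the expected number of open slots is at most $4m$. Let $\mathcal{H}$ comprise the scheme's random numbers and the responses in open slots. It determines everything the estimator sees.

Relative to a fair sign, each response has Kullback–Leibler divergence at most $\eta^2$. The chain rule gives $I(\boldsymbol{\chi};\mathcal{H})\le4m\eta^2$. By Pinsker's inequality and the independence of the $\chi_j$,

$$\sum_j\mathbb{E}\big[\mathbb{E}[\chi_j\mid\mathcal{H}]^2\big]\le2\sum_jI(\chi_j;\mathcal{H})\le8m\eta^2=D/2. \tag{17}$$

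In a slot that is not open, $\mathbb{E}[y_n\mid\mathcal{H}]=\eta\,\mathbb{E}[\chi_{j(n)}\mid\mathcal{H}]$. Therefore,

$$\mathbb{E}\|\mathbf{y}-\hat{\mathbf{y}}\|^2\ge N-\mathbb{E}\big\|\mathbb{E}[\mathbf{y}\mid\mathcal{H}]\big\|^2\ge N-4m-N\eta^2/2.$$

Subtracting $\mathbb{E}[L^\star]$ proves the bound on average, and hence for some $\mathbf{y}$.

For one-step predictions, the conditional mean of every $y_n$ is $\eta$ times the posterior mean of $\chi_{j(n)}$ given the past. By Jensen's inequality,

$$\mathbb{E}(y_n-\hat y_n)^2\ge1-\eta^2\,\mathbb{E}\big[\mathbb{E}[\chi_{j(n)}\mid\mathcal{H}]^2\big].$$

Summing and applying (17) gives the bound without the term $-4m$. ∎
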